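\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the variance reduction for the interacting particle system method with memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interacting particle system method with memorization (IPS+M) estimates small failure probabilities of piecewise deterministic Markov processes. Chraibi, Dutfoy, Galtier and Garnier showed that its estimator is unbiased, strongly consistent and asymptotically normal, and that its asymptotic variance never exceeds that of the plain IPS method.

We give a short and self-contained proof of these results. The two methods are written as one algorithm, in which IPS tosses a coin and IPS+M uses the mean of that coin. One induction on the Laplace transform of the error gives all the limit theorems for both methods, and the law of total variance gives the exact gain. A two-step example shows that the comparison can fail for every finite number of particles.
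\end{abstract}

\section{Introduction}

A reliable industrial system fails too rarely for plain Monte Carlo simulation to estimate its failure probability at a reasonable cost. The interacting particle system (IPS) method \cite{DG} addresses this by growing a population of $N$ trajectories over successive time intervals and duplicating those that approach failure. When the system is modeled by a piecewise deterministic Markov process (PDMP) \cite{Davis} with low jump rates, however, the duplicates tend to follow the same deterministic path, and little is gained.

Chraibi, Dutfoy, Galtier and Garnier \cite{CDGG} proposed a remedy, the IPS+M method. It gives the deterministic path its exact probability as a weight, and it forces every simulated trajectory off that path with the memorization technique of Labeau \cite{Labeau}. Their main result is a central limit theorem (CLT) for the new estimator, together with an identity showing that its asymptotic variance is at most that of IPS \cite[Theorems 5 and 6]{CDGG}. Their proof splits the error into a martingale with separate increments for selection and propagation. It takes almost sure convergence and the CLT for IPS from the theory in \cite{DM}, applies a martingale CLT for triangular arrays, and compares the variances by expanding them.

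Other routes are available. Chopin \cite{Chopin}, K\"unsch \cite{Kunsch}, and Douc and Moulines \cite{DoucM} prove CLTs for particle methods by induction on time, with conditional characteristic functions. They need a separate law of large numbers to control the conditional variances. Douc, Guillin and Najim \cite{DGN} obtain moderate deviations by an induction on Laplace transforms, which relies on a separate exponential inequality and a linearization lemma. As for the comparison of variances, the Rao--Blackwell argument is used for particle filters in \cite[Theorem 3]{Chopin}. It is developed in general form by Bon and Lee \cite[Theorem 4.1]{BL}, who take the CLT from the literature. Apart from its last step, IPS+M can be read as one of their transformations.

We borrow the induction on Laplace transforms from \cite{DGN}, the use of unnormalized measures from \cite{DM}, and the Rao--Blackwell argument just mentioned. Our contribution is to combine them so that the induction needs no auxiliary limit theorem. For the unnormalized measures, the conditional mean of one step is linear and its conditional variance is a polynomial in three integrals. The induction hypothesis therefore controls the fluctuations of that variance as well, and the law of large numbers comes out as a consequence. No result on particle systems or martingales is used. Beyond elementary probability, we only need the continuity theorem for Laplace transforms.

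Section \ref{sec:model} describes the model, and Section \ref{sec:algo} puts the two methods in a common form. Section \ref{sec:conv} contains the theorems and their proofs. Section \ref{sec:ex} gives an example with finitely many particles.

\section{The model}\label{sec:model}

\subsection{Trajectories and their preponderant extensions}

Fix times $0=\tau_0<\dots<\tau_n=t_f$. Let $\mathbf Z_k$ be the trajectory of the process on $[0,\tau_k]$, let $\mathbf E_k$ be the space of such trajectories, and let $\mathcal M_k$ be the set of bounded measurable real functions on $\mathbf E_k$. The sequence $(\mathbf Z_k)$ is a Markov chain. We call its initial law $\eta_0$ and its transition kernels $V_k$.

A trajectory $x\in\mathbf E_k$ has a \emph{preponderant extension} $a_k(x)\in\mathbf E_{k+1}$, along which no further failure or repair occurs. Let $\rho_k(x)$ be the probability of this extension, and let $\bar V_k(\cdot|x)$ be $V_k(\cdot|x)$ conditioned to avoid it. Then
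\begin{equation}\label{eq:split}
V_k(\cdot|x)=\rho_k(x)\,\delta_{a_k(x)}+\big(1-\rho_k(x)\big)\,\bar V_k(\cdot|x).
\end{equation}
Where $\rho_k(x)=1$ we set $\bar V_k(\cdot|x)=\delta_{a_k(x)}$. The measurable decomposition \eqref{eq:split} is the only property of PDMPs that we use. Memorization is a way of sampling exactly from $\bar V_k$, so its details do not affect the law of the estimator.

\subsection{The quantity to estimate}

Given $h\in\mathcal M_n$, the goal is to estimate $p_h=\E[h(\mathbf Z_n)]$. In reliability assessment, $h$ is the indicator of the trajectories that reach a critical region.

\section{The IPS and IPS+M methods}\label{sec:algo}

\subsection{The Feynman--Kac measures}

We write $\mu(f)=\int f\,d\mu$ and $V_kf(x)=\int f(y)\,V_k(dy|x)$. Both methods use potential functions $G_k\in\mathcal M_k$, $0\le k<n$. As in \cite{CDGG}, we assume throughout that
\begin{equation}\tag{G}
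0<\varepsilon_2<G_k<\varepsilon_1
\end{equation}
for some constants $\varepsilon_1,\varepsilon_2$. Define
\[
Q_kf=G_k\,V_kf,\qquad \gamma_0=\eta_0,\qquad \gamma_{k+1}(f)=\gamma_k(Q_kf),\qquad \eta_k=\frac{\gamma_k}{\gamma_k(1)},
\]
so that $\gamma_k(f)=\E\big[f(\mathbf Z_k)\prod_{l<k}G_l(\mathbf Z_l)\big]$. The selection of a nonzero finite measure $\mu$ is the probability measure $\Psi_k(\mu)(f)=\mu(G_kf)/\mu(G_k)$. We put $\tilde\eta_k=\Psi_k(\gamma_k)$, and note that $\eta_{k+1}=\tilde\eta_kV_k$ and $\gamma_{k+1}(1)=\gamma_k(G_k)$. Finally, let
\[
f_n(\mathbf Z_n)=\frac{h(\mathbf Z_n)}{\prod_{l<n}G_l(\mathbf Z_l)},\qquad f_k=Q_kf_{k+1}\quad(0\le k<n).
\]
By (G), $f_k\in\mathcal M_k$, and we have $p_h=\gamma_n(f_n)$.

\subsection{The two algorithms and their estimators}

Both algorithms start from the empirical measure $\eta_0^N$ of $N$ independent draws from $\eta_0$. Given the weighted empirical measure $\eta_k^N$, they select $N$ trajectories $X^1,\dots,X^N$ independently from $\Psi_k(\eta_k^N)$. They then build the probability measure $\eta_{k+1}^N$ as follows.
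\begin{itemize}
\item \textbf{IPS.} Each $X^i$ is extended independently with $V_k(\cdot|X^i)$ and receives the weight $1/N$.
\item \textbf{IPS+M.} A cluster of $m\geq1$ selected copies of a trajectory $x$ produces $a_k(x)$, with weight $m\rho_k(x)/N$. It also produces $m$ independent draws from $\bar V_k(\cdot|x)$, each with weight $(1-\rho_k(x))/N$.
\end{itemize}
In both cases the estimators are
\[
\gamma_k^N=\eta_k^N\prod_{l<k}\eta_l^N(G_l),\qquad \hat p_h=\gamma_n^N(f_n).
\]
The measures $\gamma_k^N$ and $\gamma_k$ have total mass at most $\varepsilon_1^k$.

\subsection{A common form}

Given a trajectory $X\in\mathbf E_k$, draw $Y$ from $\bar V_k(\cdot|X)$ and form the random probability measure
\begin{equation}\label{eq:R}
R=B\,\delta_{a_k(X)}+(1-B)\,\delta_Y,\qquad
\begin{cases}
B\sim\text{Bernoulli}(\rho_k(X))\text{ given }(X,Y)&\text{for IPS},\\
B=\rho_k(X)&\text{for IPS+M}.
\end{cases}
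\end{equation}
By \eqref{eq:split}, $\E[R(f)|X]=V_kf(X)$ in both cases.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the algorithm up to the construction of $\eta_k^N$. For both methods, $\eta_{k+1}^N=\frac1N\sum_iR^i$, where, given $\mathcal F_k$, the $R^i$ are independent copies of $R$ with $X\sim\Psi_k(\eta_k^N)=\Psi_k(\gamma_k^N)$. For IPS this is \eqref{eq:split}. For IPS+M it follows by sharing the weight of $a_k(x)$ equally among the $m$ members of the cluster. The sharing leaves the measure $\eta_{k+1}^N$ unchanged, and the rest of the algorithm depends only on that measure. Clusters and varying sample sizes thus disappear.

Hence, for $f\in\mathcal M_{k+1}$,
\begin{equation}\label{eq:step}
\gamma_{k+1}^N(f)=\frac1N\sum_{i=1}^N\xi_i,\qquad \xi_i=\gamma_k^N(G_k)\,R^i(f).
\end{equation}
Given $\mathcal F_k$, the $\xi_i$ are i.i.d.\ and bounded by $\varepsilon_1^{k+1}\|f\|_\infty$. Their mean is $\gamma_k^N(Q_kf)$ and their variance is $v_k(\gamma_k^N,f)$, where
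\begin{equation}\label{eq:v}
v_k(\mu,f)=\mu(G_k)^2\,\Var_{X\sim\Psi_k(\mu)}\big(R(f)\big)=\mu(g_1)\,\mu(g_2)-\mu(g_3)^2 .
\end{equation}
Here $g_1=G_k$, $g_2(x)=G_k(x)\,\E[R(f)^2|X=x]$ and $g_3=Q_kf$. These three functions belong to $\mathcal M_k$ and depend on neither $\mu$ nor $N$.

\section{Convergence properties of the estimators}\label{sec:conv}

\subsection{The Laplace transform of the error}

For either method, the rescaled error
\[
D_k(f)=\sqrt N\,\big(\gamma_k^N(f)-\gamma_k(f)\big)
\]
is linear in $f\in\mathcal M_k$. Define recursively
\begin{equation}\label{eq:rec}
\sigma_0^2(f)=\Var_{\eta_0}(f),\qquad \sigma_{k+1}^2(f)=\sigma_k^2(Q_kf)+v_k(\gamma_k,f).
\end{equation}

\begin{Lemma}\label{lem}
For both methods, for every $k\le n$ and every $f\in\mathcal M_k$,
\[
\E\big[e^{D_k(f)}\big]=e^{\sigma_k^2(f)/2}+O(N^{-1/2}).
\]
\end{Lemma}

\begin{proof}
If $\xi_1,\dots,\xi_N$ are i.i.d.\ with $|\xi_i|\le c$, mean $m$ and variance $v$, Taylor's formula gives
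\begin{equation}\label{eq:iid}
\E\Big[e^{N^{-1/2}\sum_i(\xi_i-m)}\Big]=\Big(1+\frac v{2N}+O(N^{-3/2})\Big)^N=e^{v/2}+O(N^{-1/2}),
\end{equation}
with constants depending only on $c$. This proves the case $k=0$.

Suppose that the lemma holds at step $k$ for all functions in $\mathcal M_k$, and let $f\in\mathcal M_{k+1}$. By \eqref{eq:step},
\begin{equation}\label{eq:D}
D_{k+1}(f)=D_k(Q_kf)+N^{-1/2}\sum_{i=1}^N\big(\xi_i-\gamma_k^N(Q_kf)\big).
\end{equation}
Applying \eqref{eq:iid} conditionally on $\mathcal F_k$, we get
\[
\E\big[e^{D_{k+1}(f)}\,\big|\,\mathcal F_k\big]=e^{D_k(Q_kf)}\Big(e^{v_k(\gamma_k^N,f)/2}+O(N^{-1/2})\Big),
\]
with a deterministic constant in the $O$.

By \eqref{eq:v}, $e^{v_k(\mu,f)/2}$ is a smooth function of $(\mu(g_1),\mu(g_2),\mu(g_3))$, so it is Lipschitz on the bounded range given by $\mu(1)\le\varepsilon_1^k$. The last bracket therefore differs from $e^{v_k(\gamma_k,f)/2}$ by at most
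\[
\frac C{\sqrt N}\sum_{j=1}^3\big(1+|D_k(g_j)|\big)\le\frac C{\sqrt N}\sum_{j=1}^3\big(e^{D_k(g_j)}+e^{-D_k(g_j)}\big),
\]
where $C$ is deterministic and independent of $N$. Taking expectations and using the linearity of $D_k$,
\[
\Big|\E\big[e^{D_{k+1}(f)}\big]-e^{v_k(\gamma_k,f)/2}\,\E\big[e^{D_k(Q_kf)}\big]\Big|\le\frac C{\sqrt N}\sum_{j=1}^3\sum_\pm\E\big[e^{D_k(Q_kf\pm g_j)}\big].
\]
By the induction hypothesis, the six expectations on the right are bounded in $N$, and $\E[e^{D_k(Q_kf)}]=e^{\sigma_k^2(Q_kf)/2}+O(N^{-1/2})$. With \eqref{eq:rec}, this is the claim at step $k+1$.
\end{proof}

Applied to $f$ and $-f$, the lemma gives in particular
\begin{equation}\label{eq:bound}
\sup_N\E\big[e^{|D_k(f)|}\big]<\infty .
\end{equation}

\subsection{Unbiasedness and almost sure convergence}

\begin{Theorem}\label{thm:as}
For both methods, $\hat p_h$ is unbiased and converges almost surely to $p_h$. For all $k\le n$ and $f\in\mathcal M_k$, $\gamma_k^N(f)\to\gamma_k(f)$ and $\eta_k^N(f)\to\eta_k(f)$ almost surely.
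\end{Theorem}

\begin{proof}
The sum in \eqref{eq:D} is centered, so $\E[D_n(f_n)]=\dots=\E[D_0(f_0)]=0$. By \eqref{eq:bound} and Markov's inequality, for every $\delta>0$,
\[
\mathbb P\big(|\gamma_k^N(f)-\gamma_k(f)|>\delta\big)=O\big(e^{-\delta\sqrt N}\big).
\]
This is summable in $N$, so $\gamma_k^N(f)\to\gamma_k(f)$ almost surely by the Borel--Cantelli lemma. The other limits follow from $\hat p_h=\gamma_n^N(f_n)$ and $\eta_k^N(f)=\gamma_k^N(f)/\gamma_k^N(1)$.
\end{proof}

\subsection{The central limit theorem}

We write $\Var_{\bar V_k}(f)$ for the function $\bar V_k(f^2)-(\bar V_kf)^2$ on $\mathbf E_k$.

\begin{Theorem}\label{thm:clt}
For both methods, $\sqrt N(\hat p_h-p_h)$ converges in distribution to $\mathcal N(0,\sigma^2)$, and $N\Var(\hat p_h)\to\sigma^2$. The value of $\sigma^2$ is, for IPS and IPS+M respectively,
\begin{align*}
\sigma^2_{IPS,G}&=\sum_{k=0}^n\gamma_k(1)^2\,\Var_{\eta_k}(f_k),\\
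\sigma^2_{M,G}&=\Var_{\eta_0}(f_0)+\sum_{k=0}^{n-1}\gamma_{k+1}(1)^2\Big\{\tilde\eta_k\Big((1-\rho_k)^2\,\Var_{\bar V_k}(f_{k+1})\Big)+\Var_{\tilde\eta_k}(V_kf_{k+1})\Big\}.
\end{align*}
\end{Theorem}

\begin{proof}
Let $\sigma^2=\sigma_n^2(f_n)$. Since $\sigma_n^2(tf_n)=t^2\sigma^2$, Lemma \ref{lem} gives $\E[e^{tD_n(f_n)}]\to e^{t^2\sigma^2/2}$ for every real $t$. The continuity theorem \cite{Curtiss} states that if $\E[e^{tS_N}]\to\E[e^{tS}]<\infty$ for all real $t$, then $S_N\to S$ in distribution. This gives the CLT. By \eqref{eq:bound} the variables $D_n(f_n)^2$ are uniformly integrable, so the variances converge too.

It remains to identify $\sigma^2$. By \eqref{eq:rec} and \eqref{eq:v},
\begin{equation}\label{eq:sigma}
\sigma^2=\Var_{\eta_0}(f_0)+\sum_{k=0}^{n-1}\gamma_{k+1}(1)^2\,\Var_{X\sim\tilde\eta_k}\big(R(f_{k+1})\big).
\end{equation}
For IPS, $R$ is the Dirac mass at a point with law $\tilde\eta_kV_k=\eta_{k+1}$, which gives the first formula. For IPS+M, given $X$, the variable $R(f_{k+1})$ has mean $V_kf_{k+1}(X)$ and variance $(1-\rho_k(X))^2\Var_{\bar V_k}(f_{k+1})(X)$. The law of total variance gives the second formula.
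\end{proof}

\subsection{The variance reduction}

\begin{Theorem}\label{thm:var}
We have $\sigma^2_{M,G}\le\sigma^2_{IPS,G}$. More precisely,
\[
\sigma^2_{IPS,G}-\sigma^2_{M,G}=\sum_{k=0}^{n-1}\gamma_{k+1}(1)^2\;\E\Big[\rho_k(X)\big(1-\rho_k(X)\big)\big(f_{k+1}(a_k(X))-f_{k+1}(Y)\big)^2\Big],
\]
where, in the $k$-th term, $X\sim\tilde\eta_k$ and, given $X$, $Y\sim\bar V_k(\cdot|X)$.
\end{Theorem}

\begin{proof}
Let $f=f_{k+1}$. By \eqref{eq:R}, $R(f)=f(Y)+B\,\big(f(a_k(X))-f(Y)\big)$. Take $B$ Bernoulli, as in IPS, and condition on $(X,Y)$. The conditional mean of $R(f)$ is its IPS+M version, and its conditional variance is $\rho_k(X)(1-\rho_k(X))\big(f(a_k(X))-f(Y)\big)^2$. Now apply the law of total variance to each term of \eqref{eq:sigma}.
\end{proof}

\begin{Remark}
Theorems \ref{thm:as}--\ref{thm:var} contain Theorems 1, 2, 4, 5 and 6 of \cite{CDGG}, where our $f_k$ is written $Q_{k,n}(f_h)$. Two indices are misprinted in the statements there, and we follow the versions found in the proofs. The sum defining $\sigma^2_{IPS,G}$ runs up to $n$, and the factor $\tilde\gamma_k(1)$ in their Theorem 5 should be $\tilde\gamma_{k-1}(1)=\gamma_k(1)$.
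\end{Remark}

\section{An illustration with finitely many particles}\label{sec:ex}

When the sum in Theorem \ref{thm:var} is positive, Theorem \ref{thm:clt} shows that the IPS+M estimator has the smaller variance for all large $N$. When the sum vanishes, the order can be reversed for every $N$.

Take $n=2$ and a deterministic initial state. Suppose that the only random event is a failure on demand during the first interval, with probability $1/2$. Let $h=1$ and $G_0=1$, and let $G_1$ equal $2$ after a failure and $1$ otherwise. Write $q$ for the mass that $\eta_1^N$ gives to the failed trajectory. Each trajectory selected from $\eta_1^N$ is the failed one with probability $2q/(1+q)$, and
\[
\hat p_h=\frac{1+q}N\sum_{i=1}^N\frac1{G_1(X^i)} .
\]
Given $q$, this has mean $1$ and variance $q(1-q)/(2N)$. For IPS+M we have $q=1/2$, while for IPS the variable $Nq$ is binomial with parameters $N$ and $1/2$. Therefore
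\[
\Var(\hat p_h)=\frac1{8N}\quad\text{for IPS+M},\qquad \Var(\hat p_h)=\frac1{8N}\Big(1-\frac1N\Big)\quad\text{for IPS}.
\]
So the general comparison holds for the asymptotic variances only.

\section{Conclusion}

The IPS+M method is the IPS method with one Bernoulli variable per particle replaced by its mean. In this form, a single estimate of the Laplace transform yields the strong consistency, the asymptotic normality and the convergence of the variance for both estimators. The gain of IPS+M is the variance contributed by those Bernoulli variables. The comparison is made at equal $N$, and does not account for the higher cost of an IPS+M step.

\begin{thebibliography}{99}

\bibitem{BL} J.~J. Bon and A.~Lee. Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901, 2025.

\bibitem{Chopin} N.~Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, 32:2385--2411, 2004.

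\bibitem{CDGG} H.~Chraibi, A.~Dutfoy, T.~Galtier, and J.~Garnier. Application of the interacting particle system method to piecewise deterministic Markov processes used in reliability. arXiv:1905.09044, 2019.

\bibitem{Curtiss} J.~H. Curtiss. A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem{Davis} M.~H.~A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{DM} P.~Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{DG} P.~Del Moral and J.~Garnier. Genealogical particle analysis of rare events. \emph{Ann. Appl. Probab.}, 15:2496--2534, 2005.

\bibitem{DGN} R.~Douc, A.~Guillin, and J.~Najim. Moderate deviations for particle filtering. \emph{Ann. Appl. Probab.}, 15:587--614, 2005.

\bibitem{DoucM} R.~Douc and E.~Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. \emph{Ann. Statist.}, 36:2344--2376, 2008.

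\bibitem{Kunsch} H.~R. K\"unsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. \emph{Ann. Statist.}, 33:1983--2021, 2005.

\bibitem{Labeau} P.-E. Labeau. Probabilistic dynamics: estimation of generalized unreliability through efficient Monte Carlo simulation. \emph{Ann. Nucl. Energy}, 23:1355--1369, 1996.

\end{thebibliography}
\end{document}
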